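\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\X}{\mathscr{X}^{\mathfrak{M}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Doubly Exponential Dimension of\\ Numerical Hilbert Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An irreducible complex polynomial remains irreducible on a random plane. Numerical factorization depends on a finer quantity, the distance to the factorable polynomials. This paper shows that the number of variables a random restriction must retain, in order to preserve that distance up to a constant factor for all forms of degree $d$, is $2^{2^{d^{1+o(1)}}}$. For $d\ge 94$ we construct forms for which every restriction to at most $2^{2^{(d-93)/18}}$ variables shrinks the distance by an arbitrarily large factor. Conversely, in the Bombieri norm, $(2/\eps\delta)^{2^{O(d\log^2d)}}$ variables preserve the distances to all factorization structures within a factor $1\pm\eps$ with probability $1-\delta$, regardless of the original number of variables. The number of black box evaluations needed to estimate the distance has the same growth, whereas $O(d^2)$ evaluations decide exact irreducibility. For a form of unit norm, a random plane still retains the $d$-th power of the distance, up to a constant depending only on $d$ and $\delta$.
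\end{abstract}

\section{Introduction}

Factorization in many variables rests on a reduction to two. By the theorems of Bertini and Hilbert, the irreducible factors of a complex polynomial remain irreducible and distinct on a random plane. Effective versions of this fact \cite{Kal85,Kal95} underlie exact factorization algorithms, including those for polynomials given by black boxes \cite{KT}. Generic linear sections are also used in floating point factorization \cite{SVW}.

For empirical data, exact irreducibility carries little information. Wu and Zeng \cite{WZ} define the numerical factorization through the most singular factorization manifold that passes within an error tolerance of the data. They prove that this problem is well posed for small data errors and tolerances below half of a \emph{critical gap}, and they note that the gap seems hard to estimate. Both the numerical factorization structure and the gap are determined by distances to factorization manifolds. A reduction to fewer variables has to preserve these distances, and a plane may fail to do so.

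\begin{example}\label{ex}
For small $t>0$ let
\[
f=y^3-3t^2\,y\,q,\qquad q=x_1^2+x_2^2+x_3^2+x_4^2 .
\]
This form has two irreducible factors. Its distance to the products of three linear forms is of order $t^2$ (see the proof of Proposition~\ref{p:plane}). On a general projective plane, $q$ becomes $cy^2+\ell_1\ell_2$ with linear forms $\ell_1,\ell_2$. Hence $f$ becomes a constant multiple of $y^3-3aby$ with linear forms $a,b=O(t)$, and
\[
y^3-3aby=\prod_{\zeta^3=1}(y-\zeta a-\zeta^{-1}b)+a^3+b^3 .
\]
The restriction is therefore within $O(t^3)$ of a product of three linear forms. At the tolerance $t^{5/2}$, the plane shows a factorization that $f$ does not have. \hfill$\square$
\end{example}

The example raises the question of this paper: \emph{how many variables must be kept for the numerical factorization problem to survive restriction?} Let $\kappa(d)$ be the least $k$ such that, for every form of degree $d$ in any number of variables, a Gaussian restriction to $k$ variables retains a fixed fraction of the distance to the factorable forms with probability at least $1/2$. The fraction may depend on $d$. For exact irreducibility the corresponding number is $3$. Our main result is that
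\begin{equation}\label{main}
2^{2^{(d-93)/18}}\;<\;\kappa(d)\;\le\;2^{2^{O(d\log^2 d)}}\qquad\text{for } d\ge 94 .
\end{equation}

The lower bound is the Hidden Gap Theorem of \S\ref{s:gap}. It holds for all restrictions at once and in any norm. The reason is that the distance from a single form of degree $d$ to the factorable forms can express a linear dependence among doubly exponentially many linear or quadratic forms. The upper bound is the Numerical Hilbert Irreducibility Theorem of \S\ref{s:hit}. It gives relative error $\eps$ in the Bombieri norm for every factorization structure, and thus for the critical gap. It follows from the fact that nearly optimal factors can be written as polynomials in boundedly many random directional derivatives of the data (\S\ref{s:der}). No other use of a black box avoids the growth in (\ref{main}): the Evaluation Complexity Theorem of \S\ref{s:eval} extends both bounds to adaptive randomized algorithms. Planes remain useful if the loss of a power is acceptable. For forms of unit norm, the Plane Restriction Theorem of \S\ref{s:plane} bounds that power by $d$, and a power of order $\sqrt d$ is unavoidable.

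The problem of finding a nearby factorable polynomial is posed in \cite{Kal00}. Kaltofen \cite{Kal95} and Kaltofen and May \cite{KM} bound the distance to such polynomials from below using Noether forms and Ruppert matrices, and the latter lead to the algorithms of \cite{KMYZ}. These works do not compare the distance of a polynomial with that of its restrictions up to a constant factor. Draisma's theorem \cite{Dr} shows that membership in a closed family of tensors that is stable under linear maps is decided in boundedly many variables. Bri\"et and Castro-Silva \cite{BC} show that high rank survives random coordinate restrictions. Both statements concern exact data. Sketches with relative error are known for low rank matrices \cite{CEMMP} and for CP, Tucker and tensor train approximation \cite{SWZ,MWZ}. A product of two forms, in contrast, need not have any flattening of low rank.

Several ideas in the proofs come from elsewhere. The argument for planes uses power series roots as in \cite{Kal85,SSKS}, and it lifts from a fixed line as in \cite{AS}. The lower bound packs many generators of an ideal into one, a device going back to Burch \cite{Bu} and used for ideals of large projective dimension in \cite{Mc,Be}. We iterate it by repeated squaring, in the spirit of \cite{MM}. The rewriting argument of \S\ref{s:der} is a quantitative relative of the argument by derivations with which Erman, Sam and Snowden \cite{ESS} reproved the small subalgebra theorem of Ananyan and Hochster \cite{AH}. Bik, Draisma, Lampert and Ziegler \cite[Theorem 1.7]{BDLZ} showed that a form of small border strength is a polynomial in few of its derivatives. Our version places the factors themselves in such an algebra and allows inexact data. It also uses a weak regularity step of the kind introduced in \cite{FK}. See \cite{Kane,MW} for regularity lemmas for polynomials.

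\section{Preliminaries}

All coefficients are complex, and $d\ge2$. A polynomial of total degree at most $d$ is identified with its homogenization, so a bivariate polynomial is a form in three variables. We use the total degree because the degrees in individual variables, used in \cite{WZ}, are not preserved by linear substitutions.

Let $\cH_c$ be the space of forms of degree $c$ in $n$ variables. A \textbf{Gaussian vector} $v$ has independent standard complex normal entries. We use the inner product
\[
\langle p,q\rangle=\E\,p(v)\overline{q(v)}=\sum_\alpha \alpha!\,p_\alpha\overline{q_\alpha},
\]
for which the monomials $e_\alpha=x^\alpha/\sqrt{\alpha!}$ are orthonormal. On $\cH_d$ its norm is a constant multiple of the Bombieri norm. It lies between the coefficient $2$-norm and $\sqrt{d!}$ times that norm, so (\ref{main}) holds for the coefficient norm too.

For an $n\times k$ matrix $G$, the \textbf{restriction} $p\circ G$ is the form $z\mapsto p(Gz)$ in $k$ variables. Viewing forms as symmetric tensors gives
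\begin{equation}\label{contr}
\|p\circ G\|\le\|G\|^d\,\|p\|\qquad(p\in\cH_d),
\end{equation}
where $\|G\|$ is the operator norm. In particular, unitary substitutions are isometries. A \textbf{random restriction} to $k$ variables is one for which the columns of $\sqrt k\,G$ are independent Gaussian vectors.

For $a\in\cH_c$, the adjoint of multiplication by $a$ is the differential operator $a^*=\bar a(\partial)$. If $g$ also has degree $c$, then $a^*g=\langle g,a\rangle$. Vandermonde's identity gives
\begin{equation}\label{vand}
\sum_{|\alpha|=c}\|e_\alpha^*g\|^2=\binom sc\|g\|^2\qquad(g\in\cH_s).
\end{equation}
The map $g\mapsto\sum e_\alpha\otimes e_\alpha^*g$ is adjoint to the multiplication $\cH_c\otimes\cH_{s-c}\to\cH_s$. Thus multiplication has norm at most $2^{s/2}$, and
\begin{equation}\label{prod}
\|ab\|\le2^{s/2}\|a\|\,\|b\|,\qquad\|a^*g\|\le2^{s/2}\|a\|\,\|g\|\qquad(ab,\,g\in\cH_s).
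\end{equation}
The directional derivative $\partial_v$ satisfies
\begin{equation}\label{taylor}
\frac{\partial_v^c}{c!}=\sum_{|\alpha|=c}e_\alpha(v)\,e_\alpha^*,
\qquad\text{and hence}\qquad
a^*=\E\Big[\,\overline{a(v)}\,\frac{\partial_v^c}{c!}\Big].
\end{equation}

A \textbf{factorization structure} $\fM=d_1^{m_1}\cdots d_r^{m_r}$ of degree $d$ is an unordered list of pairs $(d_i,m_i)$ of positive integers with $\sum m_id_i=d$. There are at most $(d^2+1)^d$ of them. Put
\[
\X=\{\,g_1^{m_1}\cdots g_r^{m_r}\mid g_i\in\cH_{d_i}\,\}.
\]
This set is closed, being the cone over the image of a product of projective spaces. For $n\ge3$ it is the closure of the factorization manifold of $\fM$, on which the $g_i$ are irreducible and pairwise coprime. The set $\cR$ of \textbf{factorable} forms is the union of the $\X$ with $\fM\ne d^1$. The \textbf{critical gap} $\theta_f$ is the least nonzero value among the distances $\dist(f,\X)$, whenever there is one. For irreducible $f$ it equals $\dist(f,\cR)$. In every distance, the set is taken in the variables of the form in question.

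We need two classical estimates.

\begin{lemma}[Carbery and Wright \cite{CW}]\label{l:cw}
There is an absolute constant $C$ such that $\Pr\big(|p(v)|\le\alpha\|p\|\big)\le Cd\,\alpha^{1/d}$ for all nonzero $p\in\cH_d$ and $\alpha>0$, where $v$ is a Gaussian vector.
\end{lemma}

\begin{lemma}[{\cite[Chapter 5]{Hay}}]\label{l:hay}
Let $\Delta$ be holomorphic and without zeros in the unit disc, and suppose it takes each value at most $\nu$ times. Then $|\Delta(\tau)|\le C_\nu|\Delta(0)|$ for $|\tau|\le1/2$, where $C_\nu$ depends only on $\nu$.
\end{lemma}

\section{Restriction to a plane}\label{s:plane}

We first establish what the usual reduction does guarantee.

\begin{theorem}[Plane Restriction Theorem]\label{t:plane}
For each $d$ and $0<\delta<1$ there is $c>0$, independent of $n$, with the following property. If $f\in\cH_d$ has unit norm and $\fM$ is a structure of degree $d$, then with probability at least $1-\delta$ a random restriction to three variables satisfies
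\[
\dist(f\circ G,\X)\ \ge\ c\,\dist(f,\X)^d .
\]
\end{theorem}

\begin{proof}
All constants depend only on $d$ and $\delta$. It suffices to show that if $\dist(f\circ G,\X)\le\eps$ with probability at least $\delta$, then $\dist(f,\X)=O(\eps^{1/d})$. Since $\dist(f,\X)\le1$, we may assume $\eps$ is small. After rescaling, we may assume the columns $p,q,v$ of $G$ are Gaussian vectors.

Write $\Phi(y,s,\tau)=f(yp+sq+\tau v)$. By Markov's inequality and Lemma~\ref{l:cw}, with probability at least $\delta/2$ we have $\|\Phi\|\le C$ and $|f(p)|\ge1/C$, and some $\Psi\in\X$ is within $\eps$ of $\Phi$. The coefficients of $y^d$ in $\Phi$ and $\Psi$ are then bounded away from zero. The discriminant in $y$ of the squarefree part of $\Phi\Psi$ is a nonzero form in $(s,\tau)$ of degree at most $4d^2$.

A unitary change of $(s,\tau)$ preserves the law of $G$ and the conditions just listed. Put $\rho=1/(3d)$. After a uniformly random such change, the discriminant has a zero $(1:\tau)$ with $|\tau|<\rho$ with probability at most $4d^2\rho^2<1/2$. So with probability at least $\delta/4$ the listed conditions hold for a $\Psi$ that gives no such zero. Fix $p,q$ for which this happens on a set $\Omega$ of vectors $v$ of measure at least $\delta/4$. Discarding a null set of pairs $(p,q)$ beforehand, we may assume that the roots $y_1(x),\dots,y_d(x)$ of $f(yp+q+x)$ are holomorphic near $x=0$.

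Let $v\in\Omega$. Set $s=1$ and scale $\Phi,\Psi$ to polynomials $\varphi,\psi$ that are monic in $y$. Their coefficients are bounded and differ by $O(\eps)$. Also $\psi=\prod g_i^{m_i}$, where $g_i(y,\tau)$ has total degree $d_i$ and is monic of degree $d_i$ in $y$. On $|\tau|<\rho$ all roots of $\varphi\psi$ are bounded holomorphic functions, and any two of them agree either everywhere or nowhere. The roots of $\varphi$ continue the germs $y_j(\tau v)$.

Let $y_*(\tau)$ be a root of $\psi$. Since $\varphi(y_*(0),0)=O(\eps)$, there is an index $j$ such that $\Delta(\tau)=y_*(\tau)-y_j(\tau v)$ satisfies $\Delta(0)=O(\eps^{1/d})$. We claim that
\begin{equation}\label{track}
\Delta(\tau)=O(\eps^{1/d})\qquad\text{for }|\tau|\le\rho/2 .
\end{equation}
This is clear if $\Delta$ is constant. Otherwise $\Delta$ has no zeros. Let $A$ and $B$ be the monic irreducible factors of $\psi$ and $\varphi$ that vanish on the two roots. For all $\lambda\in\C$ with at most one exception, $A(y+\lambda,\tau)$ and $B(y,\tau)$ are coprime, and then $\Delta=\lambda$ at no more than $d^2$ points by B\'ezout's theorem. Since $\Delta$ is an open map, it takes every value at most $d^2$ times. Lemma~\ref{l:hay} now gives (\ref{track}).

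Consequently there are lists $S_i$ of $d_i$ indices, with repetitions allowed, such that
\[
g_i(0,\tau)=\prod_{j\in S_i}\big(-y_j(\tau v)\big)+O(\eps^{1/d})\qquad\text{for }|\tau|\le\rho/2 .
\]
Let $h_i\in\cH_{d_i}$ be the homogeneous term of degree $d_i$ in the Taylor series of $\prod_{j\in S_i}(-y_j(x))$. By Cauchy's estimate, the coefficient of $\tau^{d_i}$ in $g_i$ is bounded and equals $h_i(v)+O(\eps^{1/d})$. Comparing the coefficients of $\tau^d$ in $\varphi$ and $\psi$ gives
\[
f(v)-f(p)\prod_ih_i(v)^{m_i}=O(\eps^{1/d}).
\]
The forms $h_i$ depend on $v$ only through the lists, which can be chosen in at most $d^d$ ways. One choice therefore works on a set of measure at least $\delta/(4d^d)$. By Lemma~\ref{l:cw}, $\|f-f(p)\prod h_i^{m_i}\|=O(\eps^{1/d})$ for that choice.
\end{proof}

The exponent has to grow with the degree. The construction below extends Example~\ref{ex} by a cancellation with roots of unity, similar to the one in \cite{Kum}.

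\begin{prop}\label{p:plane}
If $b\ge1$ is an integer and $d\ge2b(b+1)$, then the exponent $d$ in Theorem~\ref{t:plane} cannot be replaced by a number smaller than $b+1$.
\end{prop}

\begin{proof}
Let $\X$ consist of the products of $d$ linear forms, and let $f=y^{d-2}(y^2-t^2q)$ with $q=x_1^2+\dots+x_{d+1}^2$. Suppose that $\lambda\prod(y-\ell_i(x))=f+o(t^2)$ along a sequence $t\to0$. Newton's identities give $\sum_{i\le d}\ell_i^2=2t^2q+o(t^2)$. This is impossible, because the quadrics of rank at most $d$ form a closed set. So $\dist(f,\X)$ is of order $t^2$.

For almost every plane, $f\circ G$ is a bounded multiple of $y^d(1-t'^2XX')$, where $t'=O(t)$ and $X,X'$ are fixed linear forms divided by $y$. Put $a=2b+2$. By Newton's identities there are $\rho_1,\dots,\rho_b\in\C$ with $\sum_i\rho_i^{2j}=2/\big(a\binom{2j}j\big)$ for $1\le j\le b$. Expanding logarithms shows that
\[
\prod_{i=1}^b\ \prod_{\zeta^a=1}\big(1-t'\rho_i(\zeta X+\zeta^{-1}X')\big)\equiv1-t'^2XX'\pmod{t'^a}.
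\]
The product has $ab\le d$ factors. Hence $\dist(f\circ G,\X)=O(t^{2b+2})$ for almost every $G$, and the assertion follows on letting $t\to0$.
\end{proof}

\section{Gaps hidden from all restrictions}\label{s:gap}

Throughout this section $d\ge94$, and
\[
L=\Big\lfloor\frac{d-94}{18}\Big\rfloor,\qquad K_d=2^{2^{L+1}}\ge2^{2^{(d-93)/18}},\qquad R=16K_d^2,\qquad b=L+37 .
\]
The construction has two steps. The first turns membership in the span of $R$ forms into membership in an ideal with only $b$ generators. The second turns membership in that ideal into nearness to a factorable form.

The \textbf{relations} of a block of variables $x_1,\dots,x_N$ are the quadrics $x_ix_j$ for $i<j$ and $x_i^2-x_1^2$ for $i>1$. There are fewer than $N^2$ of them, and $x_ix_j\equiv\delta_{ij}x_1^2$ modulo their span. The form $x_1^2$ is not in this span, since the coefficients of the squares in each relation add up to zero.

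\begin{lemma}\label{l:pack}
Let $r_1,\dots,r_R$ and $\omega$ be forms of a common degree, $1$ or $2$, in variables $\xi$. In a larger set of variables there are a monomial $s$ of degree $8(L+1)$ and forms $F_1,\dots,F_b$ of degrees between $2$ and $6$ such that
\[
s\,\omega\in(F_1,\dots,F_b)\quad\Longleftrightarrow\quad\omega\in\operatorname{span}(r_1,\dots,r_R).
\]
Here $F_b=\sum\beta_jr_j$, and $s$, the $\beta_j$ and $F_1,\dots,F_{b-1}$ are nonzero forms in the added variables that depend only on $d$.
\end{lemma}

\begin{proof}
Put $N_l=2^{2^l+1}$, so that $4N_{l+1}^2=N_l^4$ and $N_L^4=R$. For each level $l=0,\dots,L$ take four new blocks of $N_l$ variables. Let $\rho_{l,1},\rho_{l,2},\dots$ be the relations of these four blocks, and let $\mathfrak r_l$ be the ideal they generate. Let $\beta_{l,j}$, for $1\le j\le N_l^4$, be the products of one variable from each block. Let $s_l$ be the square of the product of the four first variables. Then
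\begin{equation}\label{pair}
\beta_{l,i}\,\beta_{l,j}\equiv\delta_{ij}\,s_l\pmod{\mathfrak r_l}.
\end{equation}
Also put $\rho_{L+1,j}=r_j$ and $\mathfrak r_{L+1}=(r_1,\dots,r_R)$. Level $l+1$ has at most $N_l^4$ relations, so we can form
\[
P_l=\sum_j\beta_{l,j}\,\rho_{l+1,j}\qquad(0\le l\le L).
\]
Let $F_1,\dots,F_b$ be the $36$ relations of level $0$ followed by $P_0,\dots,P_L$. Let $I$ be the ideal they generate, and put $s=s_0\cdots s_L$.

We show by induction that $s_0\cdots s_{l-1}\,\mathfrak r_l\subset I$. This holds for $l=0$. By (\ref{pair}), $s_l\rho_{l+1,i}-\beta_{l,i}P_l$ lies in $\mathfrak r_l$, and multiplying by $s_0\cdots s_{l-1}$ gives the inductive step. For $l=L+1$ we get $s\,r_j\in I$ for all $j$, which proves one implication.

Conversely, $I\subset\mathfrak r_0+\dots+\mathfrak r_{L+1}$. The quotient by this sum is the tensor product of $\C[\xi]/(r_1,\dots,r_R)$ and the quotient rings of the individual blocks. If $\omega$ is not in the span of the $r_j$, then the image of $s\omega$ is a tensor product of nonzero elements. Hence $s\omega\notin I$.
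\end{proof}

Add four more variables $y,z,u,u'$ and put $m=\lfloor(d-6)/2\rfloor\ge9L+44$. For $0<t<1$ and $\sigma>0$ define
\begin{equation}\label{deff}
\begin{aligned}
g&=y^m+t^{b+1}u\,z^{m-1},\\
h&=\sum_{i=1}^bt^i\,y^{m-i}z^{p_i}F_i+t^{b+1}u'u^{d-m-1},\\
f_\omega&=g\,h+\sigma\,y^{m-1}z^p\,s\,\omega .
\end{aligned}
\end{equation}
The exponents
\[
p_i=d-2m+i-\deg F_i,\qquad p=d-m+1-\deg(s\omega)
\]
make $h$ a form of degree $d-m$ and $f_\omega$ a form of degree $d$. Our choice of $m$ gives
\[
0<p_i\le d-2m+L+35\le d-m-8L-9\le p .
\]

\begin{lemma}\label{l:enc}
Fix $r_1,\dots,r_R$.
\begin{itemize}
\item[(i)] If $\omega\in\operatorname{span}(r_j)$, then $\dist(f_\omega,\cR)\le C\sigma t$ whenever $\sigma\le t^{2b+1}$. The constant $C$ is independent of $t$ and $\sigma$, and it is uniform for $\omega$ in a bounded subset of the span.
\item[(ii)] If $\omega\notin\operatorname{span}(r_j)$, then there is $c>0$, independent of $t$, such that $\liminf_{\sigma\to0}\dist(f_\omega,\cR)/\sigma\ge c$ for each $t$.
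\end{itemize}
\end{lemma}

\begin{proof}
Write $w=y^{m-1}z^ps\omega$.

(i) Consider the terms of $t^{-i}y^{i-1}h$. The term with index $i$ is $y^{m-1}z^{p_i}F_i$. The later terms, including the one with $u'$, are $O(t)$. The earlier terms are multiples of $y^m$ with coefficients $O(t^{-b})$, and $y^m=g+O(t^{b+1})$. Therefore
\[
y^{m-1}z^{p_i}F_i=A_i\,g+B_i\,h+O(t),\qquad A_i,B_i=O(t^{-b}).
\]
By Lemma~\ref{l:pack}, $s\omega=\sum c_iF_i$ with forms $c_i$ that can be chosen to depend linearly on $\omega$. Multiplying by $c_iz^{p-p_i}$ and summing gives $w=Ag+Bh+O(t)$, where $A\in\cH_{d-m}$ and $B\in\cH_m$ are $O(t^{-b})$. Hence
\[
f_\omega=(g+\sigma B)(h+\sigma A)+O(\sigma t+\sigma^2t^{-2b}).
\]

(ii) The ideal $\mathfrak a=(u,y^m,F_1,\dots,F_b)$ contains $g$ and $h$ and does not depend on $t$. It does not contain $w$. Otherwise, setting $u=u'=0$ and $z=1$ and taking the coefficient of $y^{m-1}$ would contradict Lemma~\ref{l:pack}. Put $c=\dist(w,\mathfrak a\cap\cH_d)>0$.

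The form $g$ has degree one in $u$ with coprime coefficients, and the same is true of $h$ in $u'$. So both are irreducible. They are coprime because their degrees differ. Fix $t$, and let $g_\sigma h_\sigma$ be a factorable form nearest to $f_\omega$, so that $g_\sigma h_\sigma=gh+O(\sigma)$. By compactness and unique factorization, every sequence $\sigma\to0$ has a subsequence along which, after interchanging and rescaling the factors,
\[
g_\sigma=g+B,\qquad h_\sigma=h+A,\qquad A,B\to0,\qquad B\perp g .
\]
The linear map $(A,B)\mapsto Ag+Bh$ is injective on the pairs with $B\perp g$, since $Ag+Bh=0$ forces $g$ to divide $B$. From $Ag+Bh+AB=O(\sigma)$ we thus obtain $A,B=O(\sigma)$. It follows that
\[
\|f_\omega-g_\sigma h_\sigma\|=\|\sigma w-Ag-Bh-AB\|\ge c\,\sigma-O(\sigma^2).\qedhere
\]
\end{proof}

\begin{theorem}[Hidden Gap Theorem]\label{t:gap}
For each $d\ge94$ there is an $n$ with the following property. For every $\eta>0$ there is an irreducible form $f$ of degree $d$ in $n$ variables such that
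\[
\dist(f\circ G,\cR)\ \le\ \eta\,\|G\|^d\,\dist(f,\cR)
\]
for every $k\le K_d$ and every $n\times k$ matrix $G$.
\end{theorem}

\begin{proof}
Take a block $\xi_1,\dots,\xi_N$ with $N=4K_d=\sqrt R$. Let $r_1,\dots,r_R$ be its relations, padded with zeros. Let $f=f_\omega$ with $\omega=\xi_1^2$.

Since $k<N$, there is a unit vector $(c_i)$ such that $\ell=\sum c_i\xi_i$ satisfies $\ell\circ G=0$. The quadric
\[
\omega'=\xi_1^2-\ell\cdot\sum_i\bar c_i\xi_i
\]
lies in the span of the relations and is bounded independently of $G$. Moreover $f\circ G=f_{\omega'}\circ G$. By (\ref{contr}) and Lemma~\ref{l:enc}(i),
\[
\dist(f\circ G,\cR)\le\|G\|^d\dist(f_{\omega'},\cR)\le C\sigma t\,\|G\|^d
\]
for $\sigma\le t^{2b+1}$, with $C$ independent of $G$. Let $c$ be the constant of Lemma~\ref{l:enc}(ii) for $\omega$. Choose $t$ with $Ct\le\eta c/2$. Then choose $\sigma\le t^{2b+1}$ so small that $\dist(f,\cR)\ge c\sigma/2$.
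\end{proof}

In particular, for any tolerance between $\eta\theta_f$ and $\theta_f$ the form $f$ is numerically irreducible, while its restriction to every subspace of dimension $K_d$ is numerically factorable. Since $n$ does not depend on $\eta$, the choice of norms is immaterial.

\section{Factors in the algebra of derivatives}\label{s:der}

We turn to the upper bound. Let $S(f;v_1,\dots,v_N)$ be the algebra generated by $f$ and its iterated derivatives along $v_1,\dots,v_N$. We show that it contains nearly optimal factors of $f$. The proof starts from optimal factors and removes the generators that are not derivatives of $f$, one degree at a time. From now on the constants in $O(\cdot)$ are absolute.

Given a batch $v_1,\dots,v_N$ of independent Gaussian vectors and $a\in\cH_c$, put
\[
\Lambda_a=\frac1N\sum_{i=1}^N\overline{a(v_i)}\,\frac{\partial_{v_i}^c}{c!}.
\]

\begin{lemma}\label{l:samp}
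Let $U$ be a graded subspace of $\cH_0\oplus\dots\oplus\cH_d$ of dimension at most $D$. With probability at least $1-8^dD^2/(N\eta^2)$,
\begin{equation}\label{samp}
\|\Lambda_ag-a^*g\|\le\eta\,\|a\|\,\|g\|\qquad\text{for all forms }a,g\in U .
\end{equation}
\end{lemma}

\begin{proof}
Let $a\in\cH_c$ and $g\in\cH_s$ be unit forms. We may assume $c\le s$, since otherwise both terms vanish. By (\ref{taylor}), $\Lambda_ag$ has mean $a^*g$. By (\ref{vand}) and (\ref{prod}),
\[
\E\,|a(v)|^2\Big\|\frac{\partial_v^cg}{c!}\Big\|^2
=\sum_{|\beta|=s-c}\|a\cdot e_\beta^*g\|^2\le4^c2^s\le8^d .
\]
So $\E\|\Lambda_ag-a^*g\|^2\le8^d/N$. Sum over all pairs from a homogeneous orthonormal basis of $U$, and apply the Markov and Cauchy--Schwarz inequalities.
\end{proof}

Fix $1\le e\le d$, a finite set $F$ of forms of degree at most $d$, and forms $w_1,\dots,w_\ell\in\cH_e$ that are to be removed. Put $\tau=2\lfloor d/e\rfloor$, and draw directions in successive batches. Let $B_j$ be the algebra generated by $F$ and by all iterated derivatives of positive order, along directions in the first $j$ batches, of the members of $F$ and of the $w_l$. With indeterminates $T_l$ of degree $e$, define
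\[
E_j=B_j[T_1,\dots,T_\ell],\qquad\pi:T_l\mapsto w_l,\qquad A_j=\pi(E_j).
\]
Let $D_j$ be the dimension of the part of $A_j$ of degree at most $d$. Call batch $j+1$ \textbf{good} if (\ref{samp}) holds on that part with $\eta=1/2$.

Let $J$ be the ideal of $E_\tau$ generated by the elements of degree $e$ in the kernel of $\pi$. A \textbf{standard product} is a product, possibly empty, of factors of two kinds: unit forms of positive degree in $B_\tau$, and elements $\hat b\in E_\tau$ of degree $e$ with $\|\pi\hat b\|=1$.

The next lemma is the source of the relative error bound. However much cancellation occurs in $\pi P$, the expression $P$ can be rewritten with coefficients comparable to $\|\pi P\|$, using only relations of degree $e$.

\begin{lemma}\label{l:rew}
Suppose the first $\tau$ batches are good, and put $K=7\cdot2^dD_\tau$. Every homogeneous $P\in E_0$ of degree at most $d$ is congruent modulo $J$ to a combination $\sum\lambda_\nu Q_\nu$ of standard products of the same degree, with $\sum|\lambda_\nu|\le K^\tau\|\pi P\|$.
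\end{lemma}

\begin{proof}
Extend $\partial_v$ to a derivation of $\C[x][T]$ by $\partial_vT_l=\partial_vw_l$. The extension commutes with $\pi$ and does not raise the degree in $T$. The operators $\Lambda_a$ of batch $j+1$ then map $E_j$ into $E_{j+1}$.

Let $P$ be homogeneous, of degree $p$ as a polynomial in $T$. Define its \emph{height} to be $0$ if $p=0$ or $P=0$. Otherwise its height is $2p$ if $\deg P>pe$, and $2p-1$ if $\deg P=pe$. We prove by descending induction on $j$ that every $P\in E_j$ of degree at most $d$ and height at most $\tau-j$ has a representation with $\sum|\lambda_\nu|\le K^{\tau-j}\|\pi P\|$. The case $j=0$ is the lemma. If the height is zero then $P\in B_\tau$, and the claim is clear. So assume $p\ge1$, and hence $j<\tau$.

Let $b_1,b_2,\dots$ be an orthonormal basis of a subspace $W\subset A_j\cap\cH_c$, where $1\le c\le d$. Since batch $j+1$ is good, the matrix $(\Lambda_{b_i}b_{i'})$ is within $1/2$ of the identity in operator norm. Inverting it gives operators $\Lambda_i=\Lambda_{a_i}$, with $a_i\in W$ and $\|a_i\|\le2$, such that
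\begin{equation}\label{dual}
g=\sum_i(\Lambda_ig)\,b_i\quad\text{for }g\in W,\qquad
\|\pi\Lambda_iP\|\le3\cdot2^{d/2}\|\pi P\| .
\end{equation}
The inequality follows from (\ref{prod}) and (\ref{samp}). Write $P_p$ and $P_{p-1}$ for the parts of $P$ of degrees $p$ and $p-1$ in $T$.

\emph{Case 1: $c=\deg P-pe>0$.} Take $W=B_j\cap\cH_c$, which contains the coefficients of $P_p$. Put $\hat b_i=b_i$ and $\mu=1$. The part of $\Lambda_iP$ of degree $p$ in $T$ arises by applying $\Lambda_i$ to those coefficients. By (\ref{dual}), $P-\sum\hat b_i\Lambda_iP$ has degree less than $p$ in $T$.

\emph{Case 2: $\deg P=pe$.} Take $W=A_j\cap\cH_e$. Choose $\hat b_i\in E_j$ of degree $e$ with $\pi\hat b_i=b_i$, and put $\mu=1/p$. Now $P_p$ has constant coefficients, and $P_{p-1}=\sum g_\alpha T^\alpha$ with $g_\alpha\in W$. By the Leibniz rule, the part of $\Lambda_iP$ of degree $p-1$ in $T$ is
\[
\sum_l(\Lambda_iw_l)\frac{\partial P_p}{\partial T_l}+\sum_\alpha(\Lambda_ig_\alpha)\,T^\alpha ,
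\]
and the remaining terms have lower degree in $T$. By (\ref{dual}),
\[
\sum_i(\Lambda_iw_l)\,\hat b_i\equiv T_l,\qquad\sum_i(\Lambda_ig_\alpha)\,\hat b_i\equiv g_\alpha\pmod J .
\]
Euler's identity shows that $\sum\hat b_i\Lambda_iP$ is congruent to $pP_p$ plus an element of $E_{j+1}$ of degree less than $p$ in $T$.

In both cases
\[
P\equiv P'+\mu\sum_i\hat b_i\,\Lambda_iP\pmod J,
\]
where $P'\in E_{j+1}$ is homogeneous of degree less than $p$ in $T$. The total degree of $\Lambda_iP$ is $pe$ in Case 1 and $(p-1)e$ in Case 2. Thus $P'$ and all the $\Lambda_iP$ have smaller height than $P$. Applying $\pi$ to the congruence, and using (\ref{prod}) and (\ref{dual}), we get
\[
\|\pi P'\|+\sum_i\|\pi\Lambda_iP\|\le\big(1+3\cdot2^dD_\tau+3\cdot2^{d/2}D_\tau\big)\|\pi P\|\le K\|\pi P\| .
\]
The induction hypothesis for $P'$ and the $\Lambda_iP$ completes the proof.
\end{proof}

\begin{lemma}\label{l:elim}
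Let $M\ge\max(2^{d^2},|F|+\ell)$. There is an integer $M'$, depending only on $M,d,e$, with $M\le M'\le M^{d^{O(d/e)}}$, such that the following holds with probability at least $1-1/M$ for $M'$ Gaussian directions. There are a set $F'\supset F$ of at most $M'$ forms and forms $\tilde w_l\in\C[F']\cap\cH_e$ such that
\begin{itemize}
\item[(i)] each member of $F'\setminus F$ either has degree less than $e$ or is an iterated derivative of a member of $F$ along these directions;
\item[(ii)] $\|P(\tilde w)\|\le(1+1/M)\|P(w)\|$ for all homogeneous $P\in\C[F][T]$ of degree at most $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose the first $\tau$ batches are good. Write $D=D_\tau$, and let $0<\eta<1$ be chosen below. We construct a subspace $Z\subset\cH_e$ containing $B_{\tau+1}\cap\cH_e$, with orthogonal projection $\Pi$, such that for each unit form $u\in A_\tau\cap\cH_e$ the remainder $r=u-\Pi u$ satisfies
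\begin{align}
\|r^*g\|&\le\eta\|g\|&&\text{for all forms $g\in B_\tau$ of degree at most $d$,}\label{r1}\\
|\langle ab,r\rangle|&\le\eta\|a\|\,\|b\|&&\text{for all }a\in\cH_c,\ b\in\cH_{e-c},\ 0<c<e .\label{r2}
\end{align}

Put $\eta'=\eta/(2D)$. Let $g$ run through a homogeneous orthonormal basis of $B_\tau$ in degrees $e$ to $d$. By (\ref{vand}), the map $a\mapsto a^*g$ on $\cH_{\deg g-e}$ has squared Hilbert--Schmidt norm at most $2^d$. So it has norm at most $\eta'$ on the orthogonal complement of a subspace of dimension at most $2^d/\eta'^2$. Let $U$ be spanned by these subspaces and the forms $g$, and require that batch $\tau+1$ satisfy (\ref{samp}) on $U$ with $\eta'$. Then $a^*g$ is within $2\eta'$ of $B_{\tau+1}\cap\cH_e$ for every unit form $a$. If $r$ is orthogonal to that space and $\|r\|\le1$, then
\[
\|r^*g\|=\sup_{\|a\|=1}|\langle a^*g,r\rangle|\le2\eta' .
\]
This gives (\ref{r1}) for any $Z\supset B_{\tau+1}\cap\cH_e$.

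Start with $Z=B_{\tau+1}\cap\cH_e$. As long as (\ref{r2}) fails for some $u,a,b$, adjoin $ab$ to $Z$. Let $(u_i)$ be an orthonormal basis of $A_\tau\cap\cH_e$. By (\ref{prod}), each step increases $\sum\|\Pi u_i\|^2$ by at least $2^{-d}\eta^2$. So the process stops after at most $2^dD/\eta^2$ steps. Let $F'$ consist of the generators of $B_{\tau+1}$ and all the forms $a,b$ that were used, and put $\tilde w_l=\Pi w_l$. Then (i) holds.

Let $\tilde\pi$ be the substitution $T_l\mapsto\tilde w_l$. On elements of $E_\tau$ of degree $e$ we have $\tilde\pi=\Pi\pi$. Hence $\tilde\pi$ vanishes on $J$, and it maps each factor of a standard product to a form of norm at most one.

For forms $p,q$ with $\deg pq\le d$, formula (\ref{taylor}) and the Leibniz rule give
\[
r^*(pq)-(r^*p)\,q-p\,(r^*q)=\sum_{c=1}^{e-1}\ \sum_{|\alpha|=c,\ |\beta|=e-c}\langle e_\alpha e_\beta,r\rangle\,(e_\alpha^*p)(e_\beta^*q).
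\]
By (\ref{r2}), each matrix $(\langle e_\alpha e_\beta,r\rangle)$ has operator norm at most $\eta$. By (\ref{vand}) and the bound on the multiplication map, the right side has norm at most $d\,2^d\eta\|p\|\,\|q\|$.

Now let $Q,Q'$ be standard products of the same degree, at most $d$. Each factor $\phi$ of $\tilde\pi Q'$ satisfies $\|r^*\phi\|\le\eta$, either by (\ref{r1}) or because $\phi\in Z$. There are at most $d$ factors, so the preceding estimate gives $\|r^*\tilde\pi Q'\|\le2^{O(d^2)}\eta$. Changing one factor at a time expresses $\pi Q-\tilde\pi Q$ as a sum of at most $d$ terms $rq$, where $r$ is a remainder and $\|q\|\le2^{d^2}$. Therefore
\[
|\langle\tilde\pi Q',\,\pi Q-\tilde\pi Q\rangle|\le\gamma\eta,\qquad\gamma=2^{O(d^2)} .
\]
For $P$ as in (ii), Lemma~\ref{l:rew} now yields
\[
\|\pi P\|^2\ \ge\ \|\tilde\pi P\|^2-2|\langle\tilde\pi P,\pi P-\tilde\pi P\rangle|\ \ge\ \|\tilde\pi P\|^2-2\gamma\eta K^{2\tau}\|\pi P\|^2 .
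\]
The choice $\eta=1/(M\gamma K^{2\tau})$ proves (ii).

It remains to count. Let $M_j\ge M$ be a deterministic bound for both $D_j$ and the number of directions in the first $j$ batches, starting from $M_0=(M+1)^d$. By Lemma~\ref{l:samp}, a batch of size $M_j^{O(1)}$ is good except with probability $1/(M(\tau+1))$, whatever the earlier batches are. With $N$ directions in total there are at most $M(N+1)^d$ generators, and they span at most $(M(N+1)^d+1)^d$ dimensions in degrees up to $d$. So we can take $M_{j+1}=M_j^{O(d^2)}$. Finally $1/\eta\le M_\tau^{O(d)}$. Thus a last batch of size $M_\tau^{O(d)}$ meets its requirement with the same failure probability, and $|F'|\le M_\tau^{O(d^2)}$. Since $\tau\le2d/e$, all these numbers are at most $M^{d^{O(d/e)}}$.
\end{proof}

\begin{theorem}[Derivative Algebra Theorem]\label{t:der}
For $0<\eps,\delta<1$ there is $N\le(2/\eps\delta)^{2^{O(d\log^2d)}}$, independent of $n$, with the following property. Let $f\in\cH_d$, let $\fM=d_1^{m_1}\cdots d_r^{m_r}$ be a structure of degree $d$, and let $v_1,\dots,v_N$ be independent Gaussian vectors. With probability at least $1-\delta$ there are forms $g_i\in S(f;v_1,\dots,v_N)\cap\cH_{d_i}$ such that
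\[
\|f-g_1^{m_1}\cdots g_r^{m_r}\|\le(1+\eps)\dist(f,\X).
\]
\end{theorem}

\begin{proof}
Start with optimal factors $g_i$ and $M=\lceil2^{d^2+1}d/(\eps\delta)\rceil$. We proceed through the stages $e=d,d-1,\dots,1$. At the start of stage $e$, the $g_i$ lie in an algebra with at most $M$ generators. These are $f$, derivatives of $f$ along directions already drawn, and auxiliary forms of degree at most $e$. Initially the auxiliary forms are the $g_i$.

Let $w_1,\dots,w_\ell$ be the auxiliary forms of degree $e$, and let $F$ consist of the other generators. Write $g_i=P_i(w)$ with homogeneous $P_i\in\C[F][T]$. Apply Lemma~\ref{l:elim} with fresh directions to $P=f-\prod P_i^{m_i}$. Replace $g_i$ by $P_i(\tilde w)$, the generators by $F'$, and $M$ by $M'$. All auxiliary forms now have degree less than $e$, and after the last stage they are constants.

In terms of the initial value of $M$, the residual grows by a factor of at most $(1+1/M)^d\le1+\eps$, and the failure probability is at most $d/M\le\delta$. (The final event is semialgebraic in the directions, so Fubini's theorem applies whatever intermediate choices are made.) The product of the exponents $d^{O(d/e)}$ over $e=1,\dots,d$ is $2^{O(d\log^2d)}$, which gives the bound on $N$.
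\end{proof}

\section{Numerical Hilbert irreducibility}\label{s:hit}

A random restriction preserves the norm on a fixed subspace of small dimension. Put $\nu_k=k(k+1)\cdots(k+d-1)/k^d$, so that $1\le\nu_k\le\exp(d^2/k)$.

\begin{lemma}\label{l:norm}
Let $U\subset\cH_d$ have dimension at most $D$. With probability at least $1-4^dD^2/(k\eta^2)$, a random restriction to $k$ variables satisfies
\[
(1-\eta)\,\nu_k\|p\|^2\le\|p\circ G\|^2\le(1+\eta)\,\nu_k\|p\|^2\qquad\text{for all }p\in U .
\]
\end{lemma}

\begin{proof}
Let $W$ be a uniformly random unitary $k\times k$ matrix, and let $v_1,\dots,v_k$ be the columns of $\sqrt k\,GW$. Integration in polar coordinates gives
\[
\nu_k^{-1}\langle p\circ G,q\circ G\rangle=\E_W\,\frac1k\sum_{i=1}^kp(v_i)\overline{q(v_i)} .
\]
For each fixed $W$, the $v_i$ are independent Gaussian vectors. So the left side has mean $\langle p,q\rangle$. By Jensen's inequality and (\ref{prod}), its variance is at most $\|pq\|^2/k\le4^d/k$ for unit forms $p,q$. Sum over pairs from an orthonormal basis of $U$ and apply Markov's inequality.
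\end{proof}

\begin{theorem}[Numerical Hilbert Irreducibility Theorem]\label{t:hit}
There is an absolute constant $C$ with the following property. Let $0<\eps,\delta<1$ and $k\ge(2/\eps\delta)^{2^{Cd\log^2d}}$. For every form $f$ of degree $d$ in any number of variables, with probability at least $1-\delta$ a random restriction to $k$ variables satisfies
\begin{equation}\label{hit}
(1-\eps)\dist(f,\X)\le\dist(f\circ G,\X)\le(1+\eps)\dist(f,\X)
\end{equation}
for all structures $\fM$ of degree $d$.
\end{theorem}

\begin{proof}
Put $\eta=\eps/10$ and $\delta'=\delta/(3(d^2+1)^d)$. It suffices to treat one structure with failure probability $3\delta'$. The upper bound follows from Lemma~\ref{l:norm} applied to the span of $f-\hat f$, where $\hat f$ is a nearest point of $\X$.

For the lower bound, let $N$ be given by Theorem~\ref{t:der} for $\eta$ and $\delta'$. We may assume $k>N$. Apply that theorem to $f\circ G$, with directions in $\C^k$ independent of $G$. The derivative algebra depends only on the span of the directions, which is a uniformly random subspace of dimension $N$. The law of $G$ is invariant under unitary changes of coordinates in $\C^k$, and such changes preserve the norm and $\X$. So the conclusion holds with the same probability when the directions are the first $N$ coordinate vectors.

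Let $G_1,\dots,G_N$ be the first $N$ columns of $G$, and put $S=S(f;G_1,\dots,G_N)$. By the chain rule, the derivative algebra of $f\circ G$ along those coordinate vectors is $\{p\circ G\mid p\in S\}$. Hence, with probability at least $1-\delta'$, there are $g_i\in S\cap\cH_{d_i}$ such that $p=f-\prod g_i^{m_i}$ satisfies
\[
\|p\circ G\|\le(1+\eta)\dist(f\circ G,\X).
\]
The form $p$ lies in $S\cap\cH_d$. This space has dimension at most $D=((N+1)^d+1)^d$, and it is independent of the matrix $G'$ formed by the last $k-N$ columns of $G$. Suppose that $k-N\ge4^dD^2/(\delta'\eta^2)$ and $k\ge d^2N/\eta$, as holds when $C$ is large. Lemma~\ref{l:norm}, applied to the rescaled matrix $G'$, shows that with probability at least $1-\delta'$,
\[
\|p\circ G\|\ge\|p\circ G'\|\ge(1-N/k)^{d/2}(1-\eta)^{1/2}\|p\|\ge(1-\eta)^2\|p\|
\]
for every element of that space. Since $\|p\|\ge\dist(f,\X)$, the lower bound follows.
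\end{proof}

Theorems~\ref{t:gap} and~\ref{t:hit} together prove (\ref{main}). The second theorem also shows that the two quantities governing the numerical factorization in \cite{WZ} can be read from the restriction.

\begin{cor}\label{c:str}
Suppose (\ref{hit}) holds for all $\fM$.
\begin{itemize}
\item[(i)] If $\theta_f$ is defined, then $(1-\eps)\theta_f\le\theta_{f\circ G}\le(1+\eps)\theta_f$.
\item[(ii)] Let $\tilde f$ be a form with critical gap $\theta_{\tilde f}$ and $\|f-\tilde f\|\le\alpha$. Let the tolerance $\beta$ satisfy $(1+\eps)\alpha<\beta\le(1-\eps)(\theta_{\tilde f}-\alpha)$. Then the structure of the irreducible factorization of $\tilde f$ is the unique $\fM$ that maximizes $\sum(m_i-d_i)$ subject to $\dist(f\circ G,\X)<\beta$.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) is immediate. In (ii), the triangle inequality and (\ref{hit}) show that the constraint holds exactly when $\tilde f\in\X$. If $\tilde f=\prod g_i^{m_i}$, then $\sum m_i$ is at most the number of irreducible factors of $\tilde f$ counted with multiplicity, and $\sum d_i$ is at least the degree of its squarefree part. Both are equalities exactly when the $g_i$ are irreducible and pairwise coprime.
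\end{proof}

\section{Computation from evaluations}\label{s:eval}

Consider randomized algorithms that are given $n$ and $d$ and may request exact values of $f\in\cH_d$ at adaptively chosen points. We count only the evaluations. For a real number $\lambda>1$, let $q_\lambda(d)$ be the least number of evaluations with which such an algorithm can, for every $n$ and $f$, return a number between $\dist(f,\cR)/\lambda$ and $\lambda\dist(f,\cR)$ with probability at least $2/3$. Whether this distance is zero can be decided almost surely from $\binom{d+2}2$ values on a random plane, by Bertini's theorem. Estimating it takes far more.

\begin{theorem}[Evaluation Complexity Theorem]
For all $d\ge94$ and $\lambda\ge2$,
\[
2^{2^{(d-93)/18}}\ <\ q_\lambda(d)\ \le\ 2^{2^{O(d\log^2d)}} .
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{t:hit} with $\eps=\delta=1/3$. Interpolate $f\circ G$ from at most $k^d$ values and return $\dist(f\circ G,\cR)$.

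For the lower bound we reduce from testing the rank of a matrix by matrix--vector products, a problem studied in \cite{SWYZ}. Use the notation of \S\ref{s:gap} with $\xi\in\C^{R+1}$. Let the linear forms $r_1,\dots,r_R,\omega$ be the entries of $Y\xi$, where the square matrix $Y$ is drawn in one of two ways.
\begin{itemize}
\item[(a)] The columns of $Y$ are independent Gaussian vectors.
\item[(b)] $Y=UX$, where $X$ is an $R\times(R+1)$ matrix with independent Gaussian columns, and $U:\C^R\to\C^{R+1}$ is an independent, uniformly random isometry.
\end{itemize}
Almost surely $\omega$ lies outside the span of the $r_j$ in case (a) and inside it in case (b). By Lemma~\ref{l:enc} we can choose first $c_0>0$, then $t$, and then $\sigma$, all independently of $Y$, so that
\[
\dist(f_\omega,\cR)>c_0\sigma\ \text{ in case (a)},\qquad
\dist(f_\omega,\cR)<c_0\sigma/\lambda^2\ \text{ in case (b)},
\]
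each with probability at least $0.98$. Run the algorithm on $f_\omega$. The probabilities that its output exceeds $c_0\sigma/\lambda$ in the two cases differ by at least $1/3-0.04>1/4$.

Suppose the algorithm makes $k\le K_d\le R/17$ evaluations. By (\ref{deff}) and Lemma~\ref{l:pack}, each value of $f_\omega$ is determined by the evaluation point and one product $Yv$. By Gram--Schmidt orthogonalization, we may simulate the algorithm with adaptively chosen orthonormal vectors $v_1,\dots,v_k$. Given its values on the earlier vectors, a Gaussian matrix is still Gaussian on their orthogonal complement. So the matrix $V=(Yv_1,\dots,Yv_k)$ is independent of the algorithm's random choices. It is an $(R+1)\times k$ Gaussian matrix in case (a), and it is $U$ times an independent $R\times k$ Gaussian matrix in case (b).

Both laws are invariant under unitary matrices acting on the left. Their total variation distance is therefore that of the laws of $W=V^*V$, which are complex Wishart with $R+1$ and $R$ degrees of freedom. With $\nu\ge k$ degrees of freedom, the density is proportional to $(\det W)^{\nu-k}\exp(-\operatorname{tr}W)$, and $\det W$ is distributed as a product of independent Gamma variables of shapes $\nu,\nu-1,\dots,\nu-k+1$ \cite{Good}. The density of (a) relative to (b) is thus $\det W/\E\det W$. Under (b) it has variance
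\[
\prod_{i=0}^{k-1}\frac{R-i+1}{R-i}-1=\frac k{R-k+1}\le\frac1{16}.
\]
The total variation distance is then at most $1/8$, which is a contradiction.
\end{proof}

\section{Conclusions}

For complex forms of degree $d$, the distances that define the numerical factorization can be recovered with small relative error from a random restriction whose size does not depend on the number of variables. The size required in the worst case is doubly exponential in $d$, even for a constant factor and even for arbitrary evaluation algorithms. Three variables suffice if the distance may be replaced by its $d$-th power.

The forms in the Hidden Gap Theorem are specially constructed and lie very close to a factorable form, so the theorem does not rule out good behavior of planes on typical data. Two quantitative questions remain open. The order of $\log\log\kappa(d)$ lies between $d$ and $d\log^2d$, and the order of the best exponent for planes lies between $\sqrt d$ and $d$.

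\end{document}
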